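\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Conj}{\operatorname{Conj}}
\newcommand{\Lat}{\operatorname{Lat}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Complete}{\operatorname{Complete}}
\newcommand{\zero}{\mathbf{0}}
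\newcommand{\one}{\mathbf{1}}

\title{Efficient generation through the lens of closure operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which hypothesis classes admit generation in polynomial time with polynomially many mistakes. For examples that arrive in random order, we answer this question for every class, over every finite alphabet, that is closed under substitution of variables and can fix the value of a variable. Assuming one-way functions, such a class is efficiently generatable if and only if no triple of strings of a certain shape, which we call a tripod, equals its own closure. In the positive case, recombining three examples letter by letter never gives an invalid string, and it gives a new one in all but $O(n^4)$ rounds in expectation, where $n$ is the string length. This holds however long the stream and however complex the target. Next, we consider adversarial order and classes defined by finitely many types of constraints with latent variables. Assuming pseudorandom functions in $\mathrm{NC}^1$, we show that for these classes efficient generation is \emph{equivalent} to efficient prediction. Finally, we characterize efficient \emph{prompted} generation for constraint classes over every finite alphabet, with and without latent variables.
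\end{abstract}

\section{Introduction}

A generator is shown members of an unknown language and must produce a member that it has not been shown. \citet{KM} proved that this is eventually possible for every countable family of infinite languages. \citet{LRT} recast the problem in terms of hypothesis classes. They showed that uniform generation is governed by the \emph{closure} of a sample, which is the set of examples accepted by all hypotheses consistent with it. They also showed that neither of generation and prediction implies the other.

These results ignore running time, and running time changes the picture. \citet{JKO} gave polynomial-time generators for several families of Boolean functions. They also proved that, if one-way functions exist, none exists for the class of single clauses with three literals, although this class has only $O(n^3)$ members. So the size of a class does not tell us whether it can be generated from efficiently, and neither does its learnability. What does? We show that, when the data is shuffled, the answer is again given by the closure operator, and that samples of size three suffice to decide it.

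\subsection{Main Contributions}

Examples are strings of length $n$ over a finite alphabet $\Sigma$. A class is \emph{efficiently generatable} if a polynomial-time generator outputs a new valid string in all but polynomially many rounds, in expectation. We have three main results.

\begin{itemize}
\item[(1)] We characterize efficient generatability when an adversary picks an arbitrary set of positive examples and the set is presented in random order. Call a class \emph{natural} if it is closed under substitution of variables and contains the hypotheses ``$x_i=a$". Call three strings a \emph{tripod} if each of them has a position where the other two agree and it differs.

\begin{theorem*}[Informal]
Assume one-way functions exist. A natural class is \emph{efficiently generatable in random order} if and only if no tripod equals its own closure.
\end{theorem*}

The condition involves only hypotheses on at most $|\Sigma|^3$ variables. The positive direction is unconditional and needs no bound on the size or complexity of the class. For instance, it covers \emph{all} Horn functions, a class of exponential VC dimension. The generator applies a fixed table, position by position, to three examples. Thus, for a natural class, either this simple rule succeeds or every polynomial-time algorithm fails.

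\item[(2)] For adversarial order, we give a characterization for the classes $\Lat(\Gamma)$. Here $\Gamma$ is any finite set of relations that includes the constants, and a hypothesis is a conjunction of constraints from $\Gamma$ on observed and latent variables.

\begin{theorem*}[Informal]
Assume pseudorandom functions exist in $\mathrm{NC}^1$. The class $\Lat(\Gamma)$ is \emph{efficiently generatable in arbitrary order} if and only if it is \emph{efficiently online learnable}, and both hold exactly when $\Gamma$ has an edge polymorphism.
\end{theorem*}

So the incomparability of generation and prediction, which persists in polynomial time for general classes \citep{JKO}, disappears for these models.

\item[(3)] We characterize efficient generation when the output must complete a prompt. Let $\Conj(\Gamma)$ be the class of conjunctions of constraints from $\Gamma$ without latent variables.

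\begin{theorem*}[Informal]
Under the same assumptions and in either order, $\Conj(\Gamma)$ is \emph{efficiently prompted generatable} if and only if $\Gamma$ has a Siggers polymorphism, and $\Lat(\Gamma)$ is if and only if $\Gamma$ has an edge polymorphism.
\end{theorem*}
\end{itemize}

Table \ref{tab} collects the results. One entry remains open: we do not characterize $\Conj(\Gamma)$ in arbitrary order without prompts. We do prove that the answer differs from both neighbouring entries (Proposition \ref{prop:sep}).

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
 & $\Conj(\Gamma)$ & $\Lat(\Gamma)$\\ \hline
Online prediction (known) & always & edge polymorphism\\
Generation, random order & no closed tripod & no closed tripod\\
Generation, arbitrary order & open & edge polymorphism\\
Prompted generation, either order & Siggers polymorphism & edge polymorphism
\end{tabular}
\caption{When each task is efficient, under the cryptographic assumptions of Section \ref{sec:known}.}
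\label{tab}
\end{table}

\subsection{Related Works}

Without time bounds, uniform and non-uniform generatability were characterized by \citet{LRT}, and generatability in the limit by \citet{LHJG}. \citet{KMV} study i.i.d.\ examples. \citet{Arenas} and \citet{BC} show that the time of the last mistake can be enormous for regular and context-free languages, and the former leave open which structural conditions make generation efficient. \citet{KPR} count mistakes instead, and prove that $\log_2|\Hcal|$ of them suffice for a finite class $\Hcal$.

The closest work is that of \citet{JKO}, who introduced the polynomial-time version of this model, for Boolean strings in adversarial order. They give generators for parities, symmetric functions, 2-CNFs, and monotone functions with polynomially many maxterms. Their lower bound for clauses combines a union bound over constraints, a parsimonious encoding of circuits, and strongly unforgeable signatures. Our Lemma \ref{lem:nec} follows that reduction. What we add is the exact condition under which it applies, and a generator for every natural class to which it does not. \citet{LHSJG} prove hardness relative to a random oracle, and \citet{KLZ} compare the computational cost of learning to sample with that of online learning. Signatures were used for learning lower bounds much earlier, for example by \citet{AK}.

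Sections \ref{sec:latent} and \ref{sec:prompt} draw on the algebraic theory of constraint satisfaction. Edge polymorphisms were introduced by \citet{BIMMVW}, and \citet{IMMVW} showed that they give efficient learning. \citet{CV} proved the converse under a cryptographic assumption, building on \citet{Barto} and \citet{BCV}. We adapt the tools of these papers, and the statements about generation are new. The prompted generator for $\Conj(\Gamma)$ calls the algorithm of \citet{Bulatov} and \citet{Zhuk}. Section \ref{sec:random} uses none of this machinery.

\section{Preliminaries}

\subsection{Notation}

Fix an alphabet $\Sigma$ of size $\sigma\ge2$, and view a string $x\in\Sigma^n$ as a map from $[n]=\{1,\dots,n\}$ to $\Sigma$. A hypothesis class is a union $\Hcal=\bigcup_{n\ge1}\Hcal_n$ with $\Hcal_n\subseteq\{0,1\}^{\Sigma^n}$. Write $\supp(h)=h^{-1}(1)$. The \emph{closure} of $S\subseteq\Sigma^n$ is
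\[
\langle S\rangle_{\Hcal}:=\bigcap\{\supp(h): h\in\Hcal_n,\ S\subseteq\supp(h)\},
\]
where an empty intersection is $\Sigma^n$. The set $S$ is \emph{closed} if $\langle S\rangle_{\Hcal}=S$.

\begin{definition}[Natural Class]
A class $\Hcal$ is \emph{natural} if it has the following two properties.
\begin{itemize}
\item[(i)] (Substitution) If $h\in\Hcal_k$ and $\pi:[k]\to[n]$, then $x\mapsto h(x\circ\pi)$ belongs to $\Hcal_n$.
\item[(ii)] (Constants) For every $a\in\Sigma$, the hypothesis $x\mapsto\mathbbm{1}\{x_1=a\}$ belongs to $\Hcal_1$.
\end{itemize}
\end{definition}

Clauses, halfspaces, decision trees, Horn functions and polynomial equations of a given degree all form natural classes.

A \emph{constraint language} $\Gamma$ is a finite set of relations on $\Sigma$. \emph{We always assume that $\Gamma$ contains the unary relation $\{a\}$ for every $a\in\Sigma$.} A $\Gamma$-constraint is a condition $(x_{i_1},\dots,x_{i_k})\in R$ with $R\in\Gamma$, where indices may repeat. The class $\Conj(\Gamma)$ consists of all conjunctions of $\Gamma$-constraints. The class $\Lat(\Gamma)$ consists of all formulas $\exists z\,\varphi(x,z)$, where $\varphi$ is a conjunction of $\Gamma$-constraints and equalities. Both classes are natural. A relation is \emph{definable} if it is the support of a member of $\Lat(\Gamma)$.

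Operations on $\Sigma$ act on strings position by position. A \emph{polymorphism} of $\Gamma$ is an operation $f:\Sigma^m\to\Sigma$ that preserves each $R\in\Gamma$, that is, maps $R^m$ into $R$. Because of the constants, every polymorphism is \emph{idempotent}: $f(a,\dots,a)=a$.

Finally, an \emph{exit} of a set $Z\subseteq\Sigma^n$ is a word of length at most $n$ that is not a prefix of any member of $Z$, while each of its proper prefixes is. A string of length $n$ lies outside $Z$ if and only if it begins with an exit. A nonempty set $Z$ has at most $\sigma n|Z|$ exits.

\subsection{Efficient Generatability}

A \emph{stream} for $h\in\Hcal_n$ is a sequence $x_1,\dots,x_N$ of distinct members of $\supp(h)$. It need not list all of $\supp(h)$, and $N$ may be exponential in $n$.

\begin{definition}[Efficient Generator]
A \emph{generator} is a possibly randomized algorithm that, in round $t$, is given $n$ and $x_1,\dots,x_{t-1}$, and either outputs a string or abstains. The round is a \emph{mistake} unless it outputs a member of $\supp(h)\setminus\{x_1,\dots,x_{t-1}\}$. The generator is \emph{efficient} if it always takes time polynomial in $n$ and $t$.
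\end{definition}

The generator receives no feedback, and abstaining counts as a mistake.

\begin{definition}[Efficient Generatability]\label{def:gen}
A class $\Hcal$ is \emph{efficiently generatable in arbitrary order} if there are an efficient generator and a polynomial $M$ such that the expected number of mistakes is at most $M(n)$ for every $h\in\Hcal_n$ and every stream for $h$. It is \emph{efficiently generatable in random order} if this bound holds for every $h\in\Hcal_n$ and every $A\subseteq\supp(h)$, when the stream is a uniformly random ordering of $A$.
\end{definition}

For $\Lat(\Gamma)$, the generator is also given a bound $s$ on the size of a formula for $h$, and both polynomials may depend on $s$.

\begin{remark}
The arbitrary-order notion is that of \citet{JKO}, except that we allow any alphabet, randomized generators, and classes of any size. All of our generators are deterministic, and all of our lower bounds hold against randomized ones.
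\end{remark}

\subsection{Efficient Predictability}

In online learning, the learner is shown arbitrary strings one at a time. It guesses the label $h(x)$ of each and is then told that label. A class is \emph{efficiently online learnable} if some learner takes polynomial time per round and makes polynomially many wrong guesses in expectation. The polynomials have the same arguments as above.

\subsection{Existing Results in Cryptography and Algebra}\label{sec:known}

Each of our lower bounds uses one of two standard assumptions.

\begin{assumption}\label{as:owf}
One-way functions exist.
\end{assumption}

\begin{assumption}[Pseudorandom Functions in $\mathrm{NC}^1$]\label{as:prf}
There are a constant $c_0$ and a keyed family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, computed by Boolean formulas of size $O(\lambda^{c_0})$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.
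\end{assumption}

Assumption \ref{as:prf} follows from the hardness of factoring Blum integers, and also from the decisional Diffie--Hellman assumption \citep{NR}.

\begin{theorem}[\citet{Rompel}; \citet{Goldreich}]\label{thm:sig}
Under Assumption \ref{as:owf}, there is a signature scheme for $\lambda$-bit messages, with signatures of a fixed polynomial length and deterministic verification, that is \emph{strongly unforgeable}. That is, a probabilistic polynomial-time algorithm with the public key and a signing oracle has negligible probability of outputting a valid message--signature pair that the oracle did not return.
\end{theorem}

A \emph{Siggers operation} is a $4$-ary operation satisfying $f(x,y,x,z)=f(y,x,z,y)$. For $k\ge2$, a \emph{$k$-edge operation} is a $(k+1)$-ary operation $e$ satisfying
\begin{equation}\label{eq:edge}
e(y,y,x,x,\dots,x)=x,\qquad e(y,x,y,x,\dots,x)=x,\qquad e(x,x,x,\dots,y,\dots,x)=x,
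\end{equation}
where the last identity is required for a single $y$ in each position from the fourth on. An \emph{edge operation} is a $k$-edge operation for some $k$.

\begin{theorem}[\citet{Geiger}; \citet{BKKR}]\label{thm:galois}
A nonempty relation is definable if and only if every polymorphism of $\Gamma$ preserves it.
\end{theorem}

\begin{theorem}[\citet{Bulatov}; \citet{Zhuk}; for (ii), see \citet{BKW}]\label{thm:csp}
\leavevmode
\begin{itemize}
\item[(i)] If $\Gamma$ has a Siggers polymorphism, then satisfiability of conjunctions of $\Gamma$-constraints is decidable in polynomial time.
\item[(ii)] Otherwise, there are $B\subseteq\Sigma$ and a surjection $\chi:B\to\{0,1\}$ such that the relation $R_\chi:=\{(a,b,c)\in B^3:\chi(a)+\chi(b)+\chi(c)=1\}$ is definable.
\end{itemize}
\end{theorem}

The next statement is Barto's theorem on finitely related algebras in congruence modular varieties, written using Day's characterization of modularity.

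\begin{theorem}[\citet{Day}; \citet{Barto}]\label{thm:barto}
Suppose $\Gamma$ has $4$-ary polymorphisms $m_0,\dots,m_\ell$ with $m_0(x,y,z,u)=x$, $m_\ell(x,y,z,u)=u$ and $m_i(x,y,y,x)=x$ for all $i$, such that
\[
m_i(x,x,y,y)=m_{i+1}(x,x,y,y)\ \text{ for even } i,\qquad m_i(x,y,y,z)=m_{i+1}(x,y,y,z)\ \text{ for odd } i.
\]
Then $\Gamma$ has an edge polymorphism.
\end{theorem}

We also need a standard encoding of circuits. A \emph{one-in-three system} is a set of integer equations $u+v+w=1$ in $\{0,1\}$-valued variables, which may repeat.

\begin{lemma}\label{lem:13}
A Boolean circuit $C$ of size $s$ can be efficiently converted into a one-in-three system $\Phi_C$ with $O(s)$ equations, in which all inputs of $C$ occur, such that restriction to the inputs is a bijection from the solutions of $\Phi_C$ to $C^{-1}(1)$. The inverse bijection is efficiently computable.
\end{lemma}

\begin{proof}
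The equation $o'+o+o=1$ forces $o=0$. For each input or gate $v$, add $v+\bar v+o=1$. For a gate $w=\neg v$, add $v+w+o=1$. For a gate $w=u\wedge v$, take new variables $p,q,r$ and add $w+p+\bar u=1$, $w+q+\bar v=1$ and $p+q+r=1$. These say that $p=u-w\ge0$, $q=v-w\ge0$ and $r=1-u-v+2w\ge0$, which holds exactly when $w=u\wedge v$. For the output gate $v$, add $v+o+o=1$.
\end{proof}

\section{Characterization of Efficient Generatability in Random Order}\label{sec:random}

A sample that equals its own closure leaves the generator with no safe output. The Closure dimension of \citet{LRT} measures how \emph{large} such a sample can be. For efficient generation, what matters is whether a small one can have a particular \emph{shape}.

\begin{definition}[Tripod]
A triple $(x,y,z)$ of strings of the same length is a \emph{tripod} if there are positions $i,j,k$ with
\[
x_i\ne y_i=z_i,\qquad y_j\ne x_j=z_j,\qquad z_k\ne x_k=y_k.
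\]
It is a \emph{closed tripod} of $\Hcal$ if $\langle\{x,y,z\}\rangle_{\Hcal}=\{x,y,z\}$.
\end{definition}

The basic example is $(100,010,001)$.

\subsection{Classes with a Closed Tripod}

A closed tripod acts as a gadget with exactly three states. Copies of it can simulate a circuit without creating extra solutions.

\begin{lemma}\label{lem:encode}
Let $\Hcal$ be natural and have a closed tripod. There are letters $a\ne b$ for which the following holds. From a circuit $C$ of size $s$, one can efficiently compute $n=O(s)$ and hypotheses $h_1,\dots,h_J\in\Hcal_n$ with $J=O(s)$, such that $\bigcap_j\supp(h_j)$ consists of exactly one string $E(w)$ for each $w\in C^{-1}(1)$. The string $E(w)$ is efficiently computable, and it begins with $w$, written with $a$ for $0$ and $b$ for $1$.
\end{lemma}

\begin{proof}
Let the tripod have length $\ell$. A \emph{gadget} is a copy, on some $\ell$ variables, of the finitely many members of $\Hcal_\ell$ that accept all three strings. It has exactly three solutions. Call the positions $i,j,k$ in the definition of a tripod its \emph{ports} $1,2,3$. Port $r$ has some value $b_r$ in the $r$-th solution and a value $a_r\ne b_r$ in the other two. For a variable of \emph{sort} $r$, we read $a_r$ as $0$ and $b_r$ as $1$.

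Attach a gadget by its ports to variables of sorts $1,2,3$, using new variables for all other positions. This imposes a one-in-three equation on the three variables and determines the new ones. If one of the three is a new variable that is fixed to $0$ by a constant, the gadget makes the other two complementary. So we can make any two variables of different sorts complementary.

For each variable $v$ of $\Phi_C$, introduce five variables of sorts $1,2,3,1,2$, and make consecutive ones complementary. The first, third and fifth are then copies of $v$ of sorts $1$, $3$ and $2$. For each equation $u+v+w=1$, attach a gadget to the copies of $u,v,w$ of sorts $1,2,3$ respectively. The solutions of the result correspond bijectively to those of $\Phi_C$. List the sort-$1$ copies of the inputs first, and set $a=a_1$ and $b=b_1$.
\end{proof}

\begin{remark}\label{rem:normal}
Take $C$ to accept exactly $100$, $010$ and $001$. An intersection of supports is closed. So a natural class with a closed tripod has one whose strings begin with $baa$, $aba$ and $aab$, for some $a\ne b$.
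\end{remark}

\begin{lemma}[Necessity in Theorem \ref{thm:main}]\label{lem:nec}
Let $\Hcal$ be natural and have a closed tripod, and suppose Assumption \ref{as:owf} holds. There is $\gamma>0$ with the following property. For every efficient generator and every $c\in\mathbb N$, there are infinitely many $n$ with some $h\in\Hcal_n$ and $A\subseteq\supp(h)$, $|A|=n^c$, on which the expected number of mistakes in random order exceeds $\gamma n^{c-1}$.
\end{lemma}

\begin{proof}
Take the scheme of Theorem \ref{thm:sig}. Apply Lemma \ref{lem:encode} to the circuit that checks a message--signature pair $(\mu,\tau)$ under a given public key. By adding variables fixed to $a$, we may assume that $n$ depends only on $\lambda$, that $\lambda\le n\le\lambda^{O(1)}$, and that $J\le n/(2\gamma)$ for a constant $\gamma>0$.

Suppose the conclusion fails for a generator $\Gcal$ and some $c$. Let $\lambda$ be large and $N=n^c$. Sign $N$ distinct messages, and let $A$ be the set of encodings $E(\mu,\tau)$ of the resulting pairs. Then $A\subseteq\supp(h_j)$ for every $j$, and the behaviour of $\Gcal$ on a random ordering of $A$ does not depend on $j$. So the expected number of rounds that are mistakes for at least one $h_j$ is at most $J\gamma N/n\le N/2$. In every other round, $\Gcal$ outputs the encoding of a valid pair that it has not been shown.

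A forger picks a random ordering of the messages and a random $t\in[N]$. It requests signatures for the first $t-1$ messages only, runs $\Gcal$ on their encodings, and decodes the output of round $t$. It succeeds with probability at least $1/2$, contradicting Theorem \ref{thm:sig}.
\end{proof}

The hard hypotheses are substitution instances of finitely many fixed ones. So the lower bound still applies when time and mistakes may depend polynomially on the size of the target, as they may for $\Lat(\Gamma)$.

\subsection{Classes without a Closed Tripod}

Throughout this subsection, $\Hcal$ is natural and has no closed tripod. We first show that a fourth member of the closure of a tripod can be read off from a finite table.

\begin{lemma}\label{lem:child}
There is a linear-time algorithm that maps each tripod $(x,y,z)$ to a string in $\langle\{x,y,z\}\rangle_{\Hcal}\setminus\{x,y,z\}$, called its \emph{child}. The child agrees with $x$, $y$ and $z$ wherever all three agree.
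\end{lemma}

\begin{proof}
List the distinct columns $(x_i,y_i,z_i)$ in lexicographic order, and say there are $\ell\le\sigma^3$ of them. The three rows of this list form a tripod $(x',y',z')$ of length $\ell$. There is a surjection $\pi:[n]\to[\ell]$ with $x=x'\circ\pi$, $y=y'\circ\pi$ and $z=z'\circ\pi$. For each of the finitely many tripods of length at most $\sigma^3$, the algorithm stores a fourth member of its closure. It looks up the entry $w'$ for $(x',y',z')$ and returns $w=w'\circ\pi$.

Since $\pi$ is onto, $w\notin\{x,y,z\}$. Suppose $h\in\Hcal_n$ accepts $x,y,z$. Then $v\mapsto h(v\circ\pi)$ is a member of $\Hcal_\ell$ that accepts $x',y',z'$. It therefore accepts $w'$, which means that $h(w)=1$. The last claim is the special case where $h$ fixes one letter.
\end{proof}

Let $\Ch(S)$ be the set of children of tripods with all three strings in $S$. The generator is the following.

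\begin{quote}
\textbf{Recombination generator.} Let $S$ be the set of examples seen so far. Output a member of $\Ch(S)\setminus S$ if there is one, and abstain otherwise.
\end{quote}

This generator is efficient and never outputs an invalid string. It remains to bound the number of abstentions. There are three things to rule out: a sample may have no tripods, its tripods may all have the same few children, and the children may already have been seen. The next three lemmas handle these in turn. The first uses the relation between minimal teaching sets and stars \citep{HY}. Put $K:=\sigma n$.

\begin{lemma}\label{lem:free}
If $B\subseteq\Sigma^n$ contains no tripod, then $|B|\le K^2$.
\end{lemma}

\begin{proof}
For $x\in B$, let $W\subseteq[n]$ be an inclusion-minimal set such that no other member of $B$ agrees with $x$ on $W$. By minimality, for each $i\in W$ some $y^i\in B$ agrees with $x$ on $W\setminus\{i\}$ and differs from it at $i$. If $W$ had three elements $i,j,k$, then $(y^i,y^j,y^k)$ would be a tripod. So $|W|\le2$. Each member of $B$ is therefore singled out by two, possibly equal, pairs in $[n]\times\Sigma$.
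\end{proof}

\begin{lemma}\label{lem:many}
If $S\subseteq\Sigma^n$ and $|S|>K^2$, then $|\Ch(S)|\ge|S|/(K^3+1)$.
\end{lemma}

\begin{proof}
The set $Z=\Ch(S)$ is nonempty by Lemma \ref{lem:free}, so it has at most $K|Z|$ exits. Fix an exit $u$. If three members of $S$ that begin with $u$ formed a tripod, then their child would begin with $u$ and lie in $Z$. This is impossible. By Lemma \ref{lem:free}, at most $K^2$ members of $S$ begin with $u$. Every member of $S\setminus Z$ begins with an exit, so $|S|\le|Z|+K^3|Z|$.
\end{proof}

We now use the random order, through a backwards analysis in the style of \citet{Seidel}. If the generator is stuck, then a noticeable fraction of its examples are children of the others, so there is a fair chance that the latest example is one. But then that example was determined by the earlier ones, which is unlikely.

\begin{lemma}[Sufficiency in Theorem \ref{thm:main}]\label{lem:suff}
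For every $h\in\Hcal_n$ and every $A\subseteq\supp(h)$ of size $N\ge1$, the expected number of mistakes of the recombination generator on a random ordering of $A$ is at most $(K^3+1)(1+\ln N)=O(n^4)$.
\end{lemma}

\begin{proof}
Let $S_t=\{x_1,\dots,x_t\}$, and let $Q_t$ be the event that $\Ch(S_t)\subseteq S_t$. Round $t+1$ is a mistake exactly when $Q_t$ holds. Fix $t$ with $K^2<t<N$.

Given $S_t$, the example $x_t$ is uniform in $S_t$. By Lemma \ref{lem:many},
\[
\Pr[\,Q_t\text{ and }x_t\in\Ch(S_t)\,]\ \ge\ \frac{\Pr[Q_t]}{K^3+1}.
\]
Suppose the event on the left occurs. A child differs from its three parents, so $x_t\in\Ch(S_{t-1})$. Also $\Ch(S_{t-1})\subseteq\Ch(S_t)\subseteq S_t$. Hence
\[
\Ch(S_{t-1})\setminus S_{t-1}=\{x_t\}.
\]
Given $S_{t-1}$, the left side is fixed and $x_t$ is uniform among $N-t+1$ strings. So this equality has probability at most $1/(N-t+1)$, and
\[
\Pr[Q_t]\le\frac{K^3+1}{N-t+1}.
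\]
Summing over $0\le t<N$ gives at most $K^2+1+(K^3+1)\sum_{j=2}^{N}1/j\le(K^3+1)(1+\ln N)$. Finally, $\ln N\le n\ln\sigma$.
\end{proof}

\subsection{The Characterization}

Together, Lemmas \ref{lem:nec} and \ref{lem:suff} give our main theorem.

\begin{theorem}[Characterization of Efficient Generatability in Random Order]\label{thm:main}
Let $\Hcal$ be a natural class over a finite alphabet $\Sigma$. Under Assumption \ref{as:owf}, these three conditions are equivalent.
\begin{itemize}
\item[(i)] $\Hcal$ is efficiently generatable in random order.
\item[(ii)] $\Hcal$ has no closed tripod.
\item[(iii)] $\Hcal$ has no closed tripod of length at most $|\Sigma|^3$.
\end{itemize}
The assumption is used only to show that (i) implies (ii).
\end{theorem}

\begin{proof}
Lemma \ref{lem:nec} shows that (i) implies (ii), which trivially implies (iii). The proof of Lemma \ref{lem:child} uses only (iii). That lemma gives (ii), and Lemma \ref{lem:suff} gives (i).
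\end{proof}

On the negative side, $(100,010,001)$ is closed for clauses with three literals, for halfspaces, for linear equations modulo $3$ in Boolean variables, and for quadratic equations over $\mathbb F_2$. On the positive side, we get very large classes.

\begin{corollary}\label{cor:op}
Let $f$ be an idempotent operation on $\Sigma$ that does not preserve $\{baa,aba,aab\}$ for any $a\ne b$. Then the class of \emph{all} hypotheses whose support is preserved by $f$ is efficiently generatable in random order.
\end{corollary}

\begin{proof}
The class is natural. The operation $f$ preserves every closed set, and hence also its projection to the first three positions. By Remark \ref{rem:normal}, there is no closed tripod.
\end{proof}

Taking $f=\wedge$ gives all Horn functions, and taking $f=\vee$ covers all monotone functions. Both classes have VC dimension at least $\binom{n}{\lfloor n/2\rfloor}$. So we generate from them in polynomial time, although no algorithm can learn them from polynomially many examples.

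\begin{remark}
The generator does not rely on repeating one unseen string. Draw $m>K^2$ examples independently from a distribution on $\supp(h)$ in which each string has probability at most $p$. A child of three examples is independent of the other examples. By a union bound, with probability at least $1-m^4p$ the examples are distinct and none of them is a child. Lemma \ref{lem:many} then gives at least $m/(K^3+1)$ different new valid strings.
\end{remark}

\section{With Latent Variables, Generation is Like Prediction}\label{sec:latent}

We now let the adversary choose the order. For the classes $\Lat(\Gamma)$, this removes the whole advantage of generation over prediction.

\begin{theorem}[Generation v.\ Prediction]\label{thm:latent}
Let $\Gamma$ be a constraint language over a finite alphabet. Under Assumption \ref{as:prf}, these three conditions are equivalent.
\begin{itemize}
\item[(i)] $\Lat(\Gamma)$ is efficiently generatable in arbitrary order.
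\item[(ii)] $\Lat(\Gamma)$ is efficiently online learnable.
\item[(iii)] $\Gamma$ has an edge polymorphism.
\end{itemize}
\end{theorem}

The link between (ii) and (iii) is due to \citet{IMMVW} and \citet{CV}. We include its proof since it takes only a few extra lines. The theorem follows from Lemmas \ref{lem:latsuff} and \ref{lem:latnec}.

\subsection{Languages with an Edge Polymorphism}

Let $e$ be a $k$-edge polymorphism of $\Gamma$. A string is \emph{derived} from $R\subseteq\Sigma^n$ if it lies in the smallest superset of $R$ preserved by $e$. If $h\in\Lat(\Gamma)$ accepts all of $R$, then it accepts every derived string, by Theorem \ref{thm:galois}.

We use a version of the compact representations of \citet{BIMMVW} and \citet{IMMVW}. A \emph{pattern} of $R$ is a pair $(J,v|_J)$ with $v\in R$, $J\subseteq[n]$ and $|J|\le k-1$. A \emph{fork} of $R$ is a triple $(i,b,a)$ such that some $v,v'\in R$ agree on $[i-1]$ and have $v_i=b$ and $v'_i=a$. There are $O(n^{k-1})$ possible patterns and forks.

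\begin{lemma}\label{lem:complete}
There is a polynomial-time procedure $\Complete(R,u)$, for $R\subseteq\Sigma^n$ and a word $u$ of length at most $n$, that does one of the following.
\begin{itemize}
\item[(i)] It \emph{succeeds}, and returns a string derived from $R$ that begins with $u$.
\item[(ii)] It \emph{fails}, and returns a set $G$ of at most one string derived from $R$. In this case, for every $x\in\Sigma^n$ that begins with $u$, the set $R\cup G\cup\{x\}$ has a pattern or fork that $R$ lacks.
\end{itemize}
\end{lemma}

\begin{proof}
If $R$ is empty, fail with $G=\emptyset$. Otherwise start with any $g\in R$ and process $i=1,\dots,|u|$ in turn. At step $i$, the string $g$ is derived from $R$ and agrees with $u$ on $[i-1]$. Let $a=g_i$ and $b=u_i$. Fail with $G=\{g\}$ if $(i,b,a)$ is not a fork of $R$, or if for some $J\subseteq[i-1]$ with $|J|\le k-2$ no member of $R$ agrees with $u$ on $J\cup\{i\}$. In both cases (ii) holds.

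Otherwise, let $v,v'\in R$ witness the fork. For $0\le j<i$ and $J\subseteq\{j+1,\dots,i-1\}$ with $|J|\le k-2$, we construct a derived string $f_{j,J}$ that agrees with $u$ on $[j]\cup J\cup\{i\}$. We then replace $g$ by $f_{i-1,\emptyset}$. There are polynomially many pairs $(j,J)$.

For $j=0$, take $f_{0,J}$ from $R$. Let $j\ge1$. If $|J|<k-2$, set $f_{j,J}=f_{j-1,J\cup\{j\}}$. Otherwise write $J\cup\{j\}=\{j_1,\dots,j_{k-1}\}$, let $f^r=f_{j-1,(J\cup\{j\})\setminus\{j_r\}}$, and define
\[
\alpha=e(v,v',f^1,\dots,f^1),\qquad \beta=e(f^1,g,f^1,\dots,f^{k-1}),\qquad f_{j,J}=e(\alpha,\beta,f^1,\dots,f^{k-1}).
\]
On $[j]\cup J$, the string $f^r$ can differ from $u$ only at $j_r$. On this set, $\alpha$ agrees with $f^1$ by the first identity in \eqref{eq:edge}, and $\beta$ agrees with $u$ by the other two. So $f_{j,J}$ agrees with $u$ there, again by the other two identities. At position $i$ we have $\alpha_i=\beta_i=e(b,a,b,\dots,b)$ and $f^r_i=b$ for all $r$. The first identity then shows that $f_{j,J}$ has value $b$ at $i$.
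\end{proof}

\begin{lemma}[Sufficiency in Theorem \ref{thm:latent}]\label{lem:latsuff}
If $\Gamma$ has a $k$-edge polymorphism, then $\Lat(\Gamma)$ is efficiently generatable in arbitrary order and efficiently online learnable, with $O(n^{k-1})$ mistakes.
\end{lemma}

\begin{proof}
The generator keeps a set $R\subseteq\supp(h)$, initially empty, and abstains in round $1$. In round $t>1$, it runs $\Complete(R,u)$ for every exit $u$ of $\{x_1,\dots,x_{t-1}\}$. If some call succeeds, it outputs the result, which is new and valid. Otherwise it abstains. The next example $x_t$ begins with an exit $u$, and the generator adds to $R$ both $x_t$ and the set $G$ returned for $u$. This creates a new pattern or fork, so it happens $O(n^{k-1})$ times.

The learner predicts $1$ on $x$ exactly when $\Complete(R,x)$ succeeds. It errs only on positive examples, and after each error it updates $R$ in the same way.
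\end{proof}

\subsection{Languages without an Edge Polymorphism}

To fool a predictor, it is enough to embed a hard function on some of the strings. To fool a generator, we must control the \emph{entire} support, because any valid string that the adversary cannot list is a safe output forever. The next lemma gives this control. Its proof uses the evaluation of formulas by equivalence relations from \citet{BCV} and \citet{CV}, and two-variable identities for modularity in the spirit of \citet{DKS}.

\begin{lemma}\label{lem:switch}
Suppose $\Gamma$ has no edge polymorphism. There are a set $F\subseteq\Sigma^{\sigma^2}$, a map $\chi:F\to\{0,1\}$, an equivalence relation $\theta$ on $F$, and elements $\zero,\one\in F$ with $\chi(\zero)=0$, $\chi(\one)=1$ and $(\zero,\one)\notin\theta$, such that the following holds. For every monotone Boolean formula $\varphi$ on $m$ variables, the relation
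\[
\Psi_\varphi:=\bigl\{(u,c,c')\in F^m\times F\times F:\ \varphi(\chi(u_1),\dots,\chi(u_m))=1\ \text{ or }\ (c,c')\in\theta\bigr\}
\]
is definable by a formula of size $O(m+|\varphi|)$.
\end{lemma}

\begin{proof}
Let $F$ be the set of binary polymorphisms, each written as its table of values. Let $\zero$ and $\one$ be the projections $(x,y)\mapsto x$ and $(x,y)\mapsto y$. Let $E\subseteq F^3$ consist of the triples
\[
\bigl(\,t(x,x,y,y,y,y),\ \ t(x,y,x,y,x,y),\ \ t(x,y,x,y,y,x)\,\bigr),
\]
where $t$ ranges over the $6$-ary polymorphisms. Polymorphisms are closed under composition, so they preserve $F$ and $E$. Both are therefore definable.

For $u\in F$, let $E_u=\{(c,c'):(u,c,c')\in E\}$. This relation is symmetric, as we can swap the last two arguments of $t$. It is reflexive, as we can take $t(z_1,\dots,z_6)=u(c(z_1,z_2),c(z_3,z_4))$. Taking $t=z_5$ gives $(\zero,\one)\in E_\one$.

We claim that no path in $E_\zero$ joins $\zero$ to $\one$. Suppose $\zero=c_0,\dots,c_p=\one$ is such a path. Then there are polymorphisms $t_1,\dots,t_p$ with
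\[
t_i(x,x,y,y,y,y)=x,\quad t_i(x,y,x,y,x,y)=c_{i-1}(x,y),\quad t_i(x,y,x,y,y,x)=c_i(x,y).
\]
Define operations of $(x,y,z,u)$ by $m_0=x$, $m_{2p+1}=u$ and
\[
m_{2i-1}=t_i(x,u,y,z,y,z),\qquad m_{2i}=t_i(x,u,y,z,z,y).
\]
All of them equal $x$ at $(x,y,y,x)$. At $(x,x,y,y)$, both $m_{2i}$ and $m_{2i+1}$ equal $c_i(x,y)$. At $(x,y,y,z)$, both $m_{2i-1}$ and $m_{2i}$ equal $t_i(x,z,y,y,y,y)$. By Theorem \ref{thm:barto}, $\Gamma$ has an edge polymorphism. This contradiction proves the claim.

Compositions of definable relations are definable. So the transitive closure $E_\zero^{|F|}$ is a definable equivalence relation that omits $(\zero,\one)$. Let $\theta$ be maximal among the definable equivalence relations on $F$ that contain $E_\zero$ and omit $(\zero,\one)$. Let $\theta_u=(E_u\circ\theta)^{|F|}$ be the equivalence relation generated by $E_u$ and $\theta$. The relation $W=\{(u,c,c'):(c,c')\in\theta_u\}$ is definable, and so is each $\theta_u$, by fixing $u$ with constants.

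By maximality, either $\theta_u=\theta$ or $(\zero,\one)\in\theta_u$. In the second case, apply any $c\in F$ to the pairs $(\zero,\zero)$ and $(\zero,\one)$. This gives $(\zero,c)\in\theta_u$, so $\theta_u=F^2$. Set $\chi(u)=0$ in the first case and $\chi(u)=1$ in the second. Then $\chi(\zero)=0$, $\chi(\one)=1$, and
\[
W=\{(u,c,c')\in F^3:\chi(u)=1\text{ or }(c,c')\in\theta\}.
\]
Now require $u_i\in F$ for each $i$, and proceed by induction on $\varphi$. A variable is handled by $W(u_i,c,c')$, and a constant by $W(\zero,c,c')$ or $W(\one,c,c')$. For $\varphi_1\wedge\varphi_2$, take $\Psi_{\varphi_1}(u,c,c')\wedge\Psi_{\varphi_2}(u,c,c')$. For $\varphi_1\vee\varphi_2$, take $\exists c''\ \Psi_{\varphi_1}(u,c,c'')\wedge\Psi_{\varphi_2}(u,c'',c')$. The last step is correct because $\theta\circ\theta=\theta$, while a composition with a factor $F^2$ equals $F^2$.
\end{proof}

\begin{lemma}[Necessity in Theorem \ref{thm:latent}]\label{lem:latnec}
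Suppose $\Gamma$ has no edge polymorphism and Assumption \ref{as:prf} holds. Then $\Lat(\Gamma)$ is neither efficiently generatable in arbitrary order nor efficiently online learnable.
\end{lemma}

\begin{proof}
Let $d=\lceil C\log_2\lambda\rceil$, for a constant $C$ chosen below. For $u\in F^{2d}$, put $p_i=\chi(u_{2i-1})$ and $q_i=\chi(u_{2i})$. Let $B_*$ be the set of $u$ with $p_i=q_i=1$ for some $i$. For $z\in\{0,1\}^d$, let $B_z$ be the set of $u$ with $p_i=z_i$ and $q_i=1-z_i$ for all $i$. Let $u(z)$ be the member of $B_z$ with entries in $\{\zero,\one\}$. For any $T:\{0,1\}^d\to\{0,1\}$, define
\[
L(T):=B_*\cup\bigcup_{T(z)=1}B_z.
\]
Given a formula for $T$, push its negations to the leaves, and replace $z_i$ by $p_i$ and $\neg z_i$ by $q_i$. Call the resulting monotone formula $T^+$, and let
\[
\varphi=\Bigl(T^+\wedge\bigwedge_i(p_i\vee q_i)\Bigr)\vee\bigvee_i(p_i\wedge q_i).
\]
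Then $L(T)=\{u:(u,\zero,\one)\in\Psi_\varphi\}$.

If $T(z)=f_\kappa(z0^{\lambda-d})$, then for large $\lambda$ the set $L(T)$ has string length at most $\lambda$ and a definition of size at most $s=\lambda^{c_0+1}$. Suppose $\Gcal$ is an efficient generator for $\Lat(\Gamma)$ in arbitrary order. Its mistake bound on these targets is at most $\lambda^{c_1}$, with $c_1$ \emph{independent of $C$}. Take $C=c_1+1$.

Consider the stream that lists $B_*$ and then the sets $B_z$ with $T(z)=1$, by increasing $z$, each in lexicographic order. It has at most $|F|^{2d}=\lambda^{O(1)}$ strings and can be computed in polynomial time from an oracle for $T$. A distinguisher picks a uniform $z$ and rejects if $T(z)=0$. Otherwise it runs $\Gcal$, with size bound $s$, on the stream up to the end of $B_z$. It accepts if the next output is not a new member of $L(T)$.

If $T$ is pseudorandom, then every accepting $z$, except possibly the last one in the stream, gives a different mistake. So the acceptance probability is at most $(\lambda^{c_1}+1)/2^d=o(1)$. Now let $T$ be random. Condition on $z$, on the values of $T$ up to $z$ with $T(z)=1$, and on the coins of $\Gcal$. The output is then fixed. It is new and valid only if it lies in some $B_{z'}$ with $z'>z$ and $T(z')=1$, which has probability at most $1/2$. So the acceptance probability is at least $1/4$. This contradicts Assumption \ref{as:prf}.

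For an online learner, choose $C$ in the same way, present the strings $u(z)$ in order with labels $T(z)$, and accept if the learner errs at a uniform $z$. The two acceptance probabilities are $o(1)$ and $1/2$.
\end{proof}

For example, let $\Gamma$ consist of the Boolean constants and the Horn clause $x\wedge y\to z$. Its polymorphisms are the conjunctions of variables, and none of these is an edge operation. So $\Lat(\Gamma)$ is efficiently generatable in random order, by Corollary \ref{cor:op}, but not in arbitrary order.

\section{Extension to Prompted Generation}\label{sec:prompt}

An unprompted generator may pick whichever new string is easiest to find. A prompt takes this freedom away. A \emph{prompted stream} for $h$ is a sequence of pairs $(y_t,x_t)$, where $x_1,\dots,x_N$ is a stream for $h$ and the \emph{prompt} $y_t$ is a prefix of $x_t$. In round $t$, the generator sees the earlier pairs and $y_t$. The round is a mistake unless the output begins with $y_t$ and lies in $\supp(h)\setminus\{x_1,\dots,x_{t-1}\}$.

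\begin{definition}[Efficient Prompted Generatability]
A class is \emph{efficiently prompted generatable}, in arbitrary or in random order, if it satisfies Definition \ref{def:gen} for prompted streams. In random order, the adversary picks the set of pairs, and the pairs are ordered uniformly at random.
\end{definition}

\begin{remark}
Prompts are prefixes here, as in \citet{KM}, whereas \citet{LRT} model them as labels. Revealing one valid completion after each round is as in \citet{Joshi}. Empty prompts give back Definition \ref{def:gen}.
\end{remark}

Define the \emph{candidates} of round $t$ as follows. If no earlier example begins with $y_t$, then the only candidate is $y_t$. Otherwise, the candidates are the exits of $\{x_1,\dots,x_{t-1}\}$ that begin with $y_t$. There are at most $\sigma nt$ candidates. A string is new and begins with $y_t$ if and only if it begins with a candidate.

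\begin{theorem}[Characterization of Prompted Generatability without Latent Variables]\label{thm:pconj}
Under Assumption \ref{as:owf}, these three conditions on a constraint language $\Gamma$ are equivalent.
\begin{itemize}
\item[(i)] $\Conj(\Gamma)$ is efficiently prompted generatable in arbitrary order.
\item[(ii)] $\Conj(\Gamma)$ is efficiently prompted generatable in random order.
\item[(iii)] $\Gamma$ has a Siggers polymorphism.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). The generator forms the conjunction of all $\Gamma$-constraints that every earlier example satisfies. Its solutions lie in $\supp(h)$. By Theorem \ref{thm:csp}(i), and by fixing letters one at a time, the generator finds a solution that begins with a candidate whenever one exists. If none exists, it abstains, and $x_t$ violates one of the constraints. There are polynomially many $\Gamma$-constraints on $n$ variables, so (i) holds.

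Now suppose (iii) fails, and take $R_\chi$ from Theorem \ref{thm:csp}(ii). No two coordinates of $R_\chi$ are always equal, so equalities can be removed from its definition by merging variables. Let $C$ be the verification circuit of the scheme in Theorem \ref{thm:sig}. Replace each equation of $\Phi_C$ by a copy of the definition of $R_\chi$, keeping the quantified variables as ordinary ones. List the message variables first. This gives $h\in\Conj(\Gamma)$ on $n=\lambda^{O(1)}$ variables.

Applying $\chi$ to the input variables maps every member of $\supp(h)$ to a valid message--signature pair. Conversely, fix a preimage under $\chi$ of each bit, and fix witnesses for the three resulting tuples of $R_\chi$. This encodes each valid pair $(\mu,\tau)$ as a member of $\supp(h)$. Its message part depends only on $\mu$, and we use that part as the prompt.

Suppose (ii) holds with mistake bound $M$. A forger takes $N=\lceil 2M(n)\rceil$ distinct messages in random order and a random $t\in[N]$. It requests signatures for the first $t-1$ messages and runs the generator on their encodings, followed by the prompt of the $t$-th message. With probability at least $1/2$, round $t$ is not a mistake. The output then decodes to a signature on a message that was never queried, contradicting Theorem \ref{thm:sig}.
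\end{proof}

With latent variables, prompts make generation as hard as prediction even in random order.

\begin{theorem}[Characterization of Prompted Generatability with Latent Variables]\label{thm:plat}
Under Assumption \ref{as:prf}, these three conditions on a constraint language $\Gamma$ are equivalent.
\begin{itemize}
\item[(i)] $\Lat(\Gamma)$ is efficiently prompted generatable in arbitrary order.
\item[(ii)] $\Lat(\Gamma)$ is efficiently prompted generatable in random order.
\item[(iii)] $\Gamma$ has an edge polymorphism.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). To see that (iii) implies (i), run the generator of Lemma \ref{lem:latsuff} with candidates in place of exits.

Suppose (iii) fails and (ii) holds. We use the notation of Lemmas \ref{lem:switch} and \ref{lem:latnec}. For pseudorandom $T$, take as the target the set of $(u,c)\in F^{2d}\times F$ with
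\[
(u,\zero,c)\in\Psi_{T^+}\quad\text{and}\quad(u,c,\one)\in\Psi_{(\neg T)^+}.
\]
It has a definition of size at most $\lambda^{c_0+1}$, so we can choose $C$ as before. Let $c(z)=\zero$ if $T(z)=0$, and $c(z)=\one$ otherwise. Then $(u(z),c)$ is in the target exactly when $(c,c(z))\in\theta$.

Present the $2^d$ examples $(u(z),c(z))$ in random order, with prompts $u(z)$. A distinguisher picks a uniform round, with prompt $u(z)$ say, and accepts unless the output is $(u(z),c)$ with $(c,c(z))\in\theta$. For pseudorandom $T$, it accepts with probability $o(1)$. For random $T$, the bit $T(z)$ is independent of the output, and no $c$ is related to both $\zero$ and $\one$. So it accepts with probability at least $1/2$, contradicting Assumption \ref{as:prf}.
\end{proof}

Neither the tripod condition nor the Siggers condition describes the remaining entry of Table \ref{tab}. The proof is in Appendix \ref{app:sep}.

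\begin{proposition}\label{prop:sep}
Under Assumption \ref{as:owf}, there are constraint languages $\Gamma_1$ and $\Gamma_2$ such that:
\begin{itemize}
\item[(i)] $\Conj(\Gamma_1)$ is efficiently generatable in arbitrary order, but is not efficiently prompted generatable in either order.
\item[(ii)] $\Conj(\Gamma_2)$ is efficiently generatable in random order, but not in arbitrary order.
\end{itemize}
\end{proposition}

\section{Discussion and Future Directions}

On shuffled data, a natural class behaves in one of two ways. Either it can encode a signature scheme, or three examples at a time can be recombined into new ones, with no need to learn the target. Prompts or an adversarial order can raise the difficulty to that of constraint satisfaction or of prediction. We close with three questions.

\vspace{5pt}
\noindent\textbf{Arbitrary Order without Latent Variables.} By Proposition \ref{prop:sep}, the open entry of Table \ref{tab} needs a new condition. The two examples suggest that it must weigh the number of easily found solutions against the time needed to find the others.

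\begin{question}
For which $\Gamma$, over an arbitrary finite alphabet, is $\Conj(\Gamma)$ efficiently generatable in arbitrary order?
\end{question}

\noindent\textbf{Classes without Constants.} Both directions of Theorem \ref{thm:main} use the ability to fix a letter.

\begin{question}
Which classes closed under substitution alone are efficiently generatable in random order?
\end{question}

\noindent\textbf{Optimal Mistake Bounds.} The exponent in Lemma \ref{lem:suff} depends on neither the class nor the alphabet, but we have no matching lower bound.

\begin{question}
What is the least $c$ such that every natural class without a closed tripod has an efficient generator with $O(n^c)$ expected mistakes in random order?
\end{question}

\appendix

\section{Proof of Proposition \ref{prop:sep}}\label{app:sep}

\subsection{Proof of (i)}

Let $\Sigma=\{0,1\}^2$, let $\chi$ return the first bit of a letter, and let $\Gamma_1$ consist of $R_\chi$ and the constants. The lower bound in the proof of Theorem \ref{thm:pconj} uses only the definability of $R_\chi$, so it applies to $\Gamma_1$.

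For unprompted generation, let $S\ne\emptyset$ be the set of earlier examples, and let $I$ be the set of positions where they do not all agree. Flipping the second bit of an example at a position in $I$ gives a member of the closure of $S$. If some flip is new, output it. Otherwise $|S|\ge2^{|I|}$. In that case, test each of the $4^{|I|}\le|S|^2$ strings that agree with $S$ outside $I$ against the $O(n^3)$ constraints that $S$ satisfies. This finds a new member of the closure if there is one. If there is none, the next example violates one of these constraints, which can happen only $O(n^3)$ times. \qed

\subsection{Proof of (ii)}

\textbf{The language.} Let $D=\{\varepsilon,0,1,01,10,\infty\}$, where $\varepsilon$ is the empty word. Define a product on $D$ in which $\infty$ is absorbing, and two words are multiplied by concatenating them and keeping the first occurrence of each bit. Note that $ss=s$ for all $s$. Let $\Sigma=D\cup\{01',10'\}$, and let $\rho:\Sigma\to D$ erase primes. Call the letters $01,10,01',10'$ \emph{long}. Let $\Gamma_2$ consist of the constants and all relations $\rho^{-1}(R)$, where $R\subseteq D^k$, $k\le3$, is preserved by the product.

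\vspace{5pt}
\noindent\textbf{Random order.} By Remark \ref{rem:normal} and Theorem \ref{thm:main}, it suffices to show that no three strings $x,y,z$ beginning with $baa,aba,aab$, with $a\ne b$, form a closed set.

Suppose $a$ or $b$ is long. Toggle the prime at position $1$ in one of the strings that has a long letter there. The result lies in the closure, since the three strings satisfy no constant at position $1$. It is a fourth string, since the three are at pairwise Hamming distance at least two.

Otherwise, define $s*t=s$ if $s=t$, and $s*t=\rho(s)\rho(t)$ if $s\neq t$. This is a polymorphism, so $x*y$ lies in the closure. If $\{a,b\}=\{0,1\}$, then $x*y$ begins with a long letter. In all other cases $a*b=b*a\in\{a,b\}$, and $x*y$ begins with $aaa$ or $bba$. So it is a fourth string.

\vspace{5pt}
\noindent\textbf{Arbitrary order: the core.} We first build a system whose spurious solutions reveal a second signature. Let $\Phi$ be the one-in-three system of the verification circuit, with $m$ variables. The \emph{core variables} are $w_j$ and $w_j^{i,b}$, for $i,j\in[m]$ and $b\in\{0,1\}$. Their values are words, with primes ignored. The \emph{core constraints} are:
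\begin{enumerate}
\item $w_j\ne\varepsilon$ and $w_i^{i,b}\in\{\varepsilon,b\}$;
\item $w_j^{i,b}\ne\varepsilon$ if and only if the bit $b$ occurs in $w_i$;
\item every bit that occurs in $w_j^{i,b}$ occurs in $w_j$;
\item for each equation of $\Phi$ on variables $j,k,l$, the words $w_j^{i,b},w_k^{i,b},w_l^{i,b}$ are either all empty, or all nonempty with first bits that satisfy the equation.
\end{enumerate}
Each of these is preserved by the product. Suppose $b$ occurs in $w_i$ in a solution. Then the first bits of $(w_j^{i,b})_{j}$ solve $\Phi$, and the $i$-th of them is $b$. So there are two kinds of solutions. If some $w_i$ contains both bits, we can read off two different solutions of $\Phi$. Otherwise the solution is \emph{honest}: $w$ solves $\Phi$, and $w_j^{i,b}$ equals $w_j$ if $w_i=b$ and equals $\varepsilon$ if not. Every solution of $\Phi$ gives exactly one honest solution.

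\vspace{5pt}
\noindent\textbf{Arbitrary order: the target.} Suppose an efficient generator makes at most $n^c$ expected mistakes for large $n$, with $c\in\mathbb N$, and let $d=2c+1$. Let $q=\lambda^{O(1)}$ be a prime that is at least $\lambda$ and at least the number of core variables. Index the core variables by distinct $p\in\Fq$, and set $\ell_p=(1,p,\dots,p^{d-1})$. Any $d$ of these vectors are linearly independent. Messages are matrices $Y\in\Fq^{d\times d}$, written column by column and padded with zeros to $\lambda$ bits.

The target has a \emph{flag} $g_v\in\{\varepsilon,\infty\}$ for each $v\in\Fq^d\times\Fq^d$. It has a \emph{copy} $z_{p,r}$ of core variable $p$ for each $r\in\Fq^d$. Thus $n\le2q^{2d}$. Call a variable \emph{on} if its value is not $\infty$. The constraints are:
\begin{enumerate}
\item[(a)] $g_{(0,0)}$ is on, $g_{(0,r)}$ is off for $r\ne0$, and if $g_v$ and $g_{v'}$ are on then so is $g_{v+v'}$;
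\item[(b)] $z_{p,r}$ is on if and only if $g_{(\ell_p,r)}$ is on;
\item[(c)] each core constraint holds for every choice of copies that are all on;
\item[(d)] if $w_j$ is a message bit that describes column $k$ of $Y$, and $g_{(e_k,r)}$ is on, where $e_k$ is the $k$-th unit vector, then every copy of $w_j$ that is on equals the corresponding bit of $r$. Copies of padding bits that are on equal $0$.
\end{enumerate}
A product is on exactly when both factors are on. Hence all of these are $\Gamma_2$-constraints.

By (a), the flags that are on form the graph of a linear map $V\to\Fq^d$, for some subspace $V\subseteq\Fq^d$. Call the solution \emph{partial} if $V$ is a proper subspace. Then $V$ contains at most $d-1$ of the vectors $\ell_p$, so at most $d-1$ copies are on. There are therefore at most $q^{2d^2}8^{d-1}$ partial solutions, and they can be listed in polynomial time. In any other solution, the map is a matrix $Y$, and exactly one copy of each core variable is on. These copies solve the core constraints. By (d) and core constraint 3, all solutions of $\Phi$ that we read off from them have message $Y$. Conversely, each valid signature on $Y$ gives exactly one solution with matrix $Y$ and an honest core.

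\vspace{5pt}
\noindent\textbf{Arbitrary order: the forgery.} The stream lists all partial solutions, followed by one honest solution for each of the $q^{d^2}$ messages. A forger picks a uniform round in the second part and requests only the signatures shown before that round. The round is a mistake with probability at most $n^c/q^{d^2}\le2^cq^{-d}=o(1)$. If it is not a mistake, the output is a new solution that is not partial. If its core is honest, it encodes a valid pair that was not issued. Otherwise it yields two different signatures on one message, at most one of which was issued. Either way we contradict Theorem \ref{thm:sig}. \qed

\end{document}
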